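# Direction-Only Aggregation Has No Linear Speedup in Non-Convex Federated Learning under Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-dataset defenses such as BR-DRAG and FLTrust rescale every uploaded update, so the server keeps its direction and discards its norm. We show that, for smooth non-convex losses with bounded gradient variance and stateless workers, this step removes the worst-case benefit of having many workers, whatever the server does next. Take one local step per round, with one root mini-batch drawn at the broadcast model. The minimax squared gradient norm after $T$ rounds is then $\Theta(1/\sqrt T)$, uniformly in the number $S$ of honest IID workers. The server reaches this rate alone, whereas averaging reaches $O(1/T+1/\sqrt{ST})$. For any fixed number of local steps with a constant stepsize, the same holds for large $T$ up to a polylogarithmic factor. On those hard instances, every nonzero update points in an exactly uniform random direction. Finally, in the one-step protocol with noise of $L^p$ norm at most $\sigma$, $p\in[2,\infty]$, the optimal speedup at small accuracy $\epsilon$ is $\Theta(\min\{S,(\sigma/\epsilon)^{(p-2)/(p-1)}\})$. A majority vote over random hyperplanes attains it.

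## I. Introduction

A main benefit of federated learning (FL) is that $S$ workers average out each other's gradient noise. This divides the number of samples each machine must process by up to $S$, a property known as linear speedup.

Averaging is fragile under Byzantine attacks. One remedy is for the parameter server (PS) to compute a reference update on a trusted root dataset and rescale every upload to the norm of that reference. FLTrust [2] and the BR-DRAG algorithm of Xiao et al. [1] both do this.

Xiao et al. report a non-convex rate of $O(1/\sqrt T)$ for BR-DRAG. The bound does not improve with $S$, and the PS would reach the same rate by ignoring its workers. We ask whether a better analysis or calibration rule could recover the speedup. Under smoothness and bounded variance alone, no rule that discards the norms can, even when there is no attacker.

### A. Related Work

Carmon et al. [4] proved non-convex lower bounds using chains of hidden directions. Arjevani et al. [5] made each link visible only with small probability, which shows that SGD [3] is optimal on one machine. Zhang et al. [6] extended this to noise with a $p$-th moment, $p\le2$. For $S$ honest workers, the noise term in such bounds is divided by $S$, as in the Byzantine lower bounds of Shi et al. [7]. These results therefore permit linear speedup. We borrow the ideas of chains and rare informative samples. Hidden paths in low dimension go back to [8], [9].

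Normalizing, clipping or taking signs is known to bias stochastic gradients [10]–[12]. Those lower bounds concern particular update rules. They leave open whether a server with many workers and trusted data can undo the bias. It is also classical that the law of a random vector's direction does not determine its mean; see [13]. We need this for the output of a whole local training run. Robust methods that use the norms can benefit from many workers [14], [15].

Our upper bound combines three known ideas: majority voting [16], Berry–Esseen analysis of medians [17], [18], and recovery of a direction from random signs [19].

### B. Contribution

All results concern stateless workers and a stochastic first-order oracle.

- We construct unbiased gradient noise under which the direction of a local SGD update is exactly independent of the objective (Lemma 1). It applies to every gradient field that is small enough relative to the noise, the dimension and the local sample count.

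- With local steps, unlimited workers and rounds save at most a polylogarithmic factor in root samples (Theorem 1). This holds under bounded variance, once the target accuracy is polylogarithmically below the noise of one update.

- With one local step, we determine the optimal number of samples per machine up to universal constants, for every $S$ and every $p\in[2,\infty]$ (Theorems 2 and 3). There is no speedup for $p=2$, and the speedup saturates at $\sigma/\epsilon$ for bounded noise.

To our knowledge, these are the first oracle lower bounds specific to the whole class of direction-only servers.

Section II gives the system model. Section III builds the noise, and Section IV presents the voting rule. Section V states the bounds, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{dir}(g)=g/\|g\|$, with $\operatorname{dir}(0)=0$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. For $p=\infty$, exponents are read as limits.

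## II. System Model

### A. Federated Learning Framework

The PS seeks an $\epsilon$-stationary point of $f:\mathbb R^d\to\mathbb R$, that is, a point with $\|\nabla f\|\le\epsilon$. A *sample at $\theta$* is a fresh draw from a probability kernel $P_\theta$ with mean $\nabla f(\theta)$. This is the general oracle model of [3], [5]. Samples need not be gradients of per-sample losses, and they are not reused.

The workers and the root dataset share the same kernel. Our lower bounds thus use neither heterogeneity nor attacks.

In round $t$, the PS broadcasts $\theta^t$. Each of $S$ workers sets $\theta_m^{t,0}=\theta^t$ and runs
$$\theta_m^{t,u+1}=\theta_m^{t,u}-\frac\eta B\sum_{b=1}^BX_{m,b}^{t,u},\qquad X_{m,b}^{t,u}\sim P_{\theta_m^{t,u}},\quad u=0,\dots,U-1.\tag{1}$$
It uploads $g_m^t=\theta_m^{t,U}-\theta^t$ and keeps no state. As in [1], $\eta,U,B$ are constant during training. They may be tuned to $T$, $S$ and the problem parameters.

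### B. Direction-Only Aggregation

BR-DRAG obtains a reference $r^t$ by running (1) on root samples. It then averages the vectors
$$(1-\lambda_m^t)\|r^t\|\operatorname{dir}(g_m^t)+\lambda_m^tr^t,\qquad\lambda_m^t=c^t\big(1-\langle\operatorname{dir}(g_m^t),\operatorname{dir}(r^t)\rangle\big).\tag{2}$$

We call a PS *direction-only* if it uses the uploads only through $\operatorname{dir}(g_m^t)$. It sees its root samples in full and may use unlimited memory, randomness and computation. The class includes BR-DRAG, FLTrust, normalized averaging and sign voting, with any treatment of zero uploads.

In the *single-step protocol*, $U=1$ and the PS draws $B$ root samples at $\theta^t$ in each round. Every machine then processes $BT$ samples, which we call the *load*.

## III. Direction-Hiding Gradient Noise

### A. Construction Overview

One sample can hide its mean by having a uniform direction and being longer on one side. Summing samples spoils this, because the longer samples pull the sum toward their side.

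We therefore make nonzero samples rare. A worker that moves at all has usually seen exactly one. We then adjust the angular law of that one sample to cancel the bias from all runs with two or more. The adjustment also changes those runs, so it is defined by a fixed-point equation.

### B. The Hiding Kernel

In $\mathbb R^m$, let $\omega$ be uniform on the unit sphere and let $R$ be independent and uniform on $\{1,3\}$. For a rate $q$, put $\rho=\sigma q^{-1/p}/4$, and let $Q$ be the law of $Z=\rho R\omega$. We use kernels of the form
$$P_\theta(dz)=(1-q)\,\delta_0(dz)+q\,\big(1+h(\theta,z)\big)\,Q(dz).\tag{3}$$

**Lemma 1.** *Let $m\ge2$, $p\in[2,\infty]$, $\sigma,\eta>0$ and $0<q\le1/(20UB)$. To every Borel field $\mu:\mathbb R^m\to\mathbb R^m$ with*
$$\sup_\theta\|\mu(\theta)\|\le\frac{\sigma q^{1-1/p}}{28\sqrt m}\tag{4}$$
*one can assign a function $h$ with $|h|\le1/2$ such that (3) is a probability kernel with the following properties.*

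*(a) A sample $X\sim P_\theta$ has mean $\mu(\theta)$, and $\|X-\mu(\theta)\|$ has $L^p$ norm at most $\sigma$.*

*(b) From every starting model, the upload produced by (1) is zero with probability $(1-q)^{UB}$. Otherwise its direction is uniform on the sphere.*

*(c) Let $(\mu,\mu')$ be a random pair of such fields, with finitely many values. If $\Pr[\mu(\theta)\ne\mu'(\theta)]\le\delta$ for every $\theta$, then $\mathbb E|h(\theta,Z)-h'(\theta,Z)|\le\delta$ for every $\theta$, where $Z\sim Q$ is independent of the pair.*

*Proof.* See Appendix A.

### C. Compatible Hard Objectives

The instances of [4], [5] have large gradients and dimension polynomial in $1/\epsilon$, so they violate (4). We give two replacements.

The first is a counter with $O(\log(1/\epsilon))$ blocks of coordinates. Each block must find a hidden target, and finding it changes the targets of all lower blocks. This fits nearly $\epsilon^{-2}$ sequential tasks into polylogarithmic dimension, with gradients of size $\tilde O(\epsilon)$. Lemma 1 then applies to the whole space.

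The second, for $U=1$, exposes an undiscovered target only where the gradient is $O(\epsilon)$ and lies in a small subspace. Applying Lemma 1 inside that subspace avoids all logarithmic losses.

## IV. Random-Hyperplane Voting

A direction tells the PS on which side of any hyperplane through the origin an update lies. Algorithm 1 takes a majority vote for each hyperplane and averages the outcomes.

> **Algorithm 1** ($U=1$, no root samples). Set $\theta^0=0$. For $t=0,\dots,T-1$:
> 1. Broadcast $\theta^t$ and collect $\operatorname{dir}(g_m^t)$ for $m=1,\dots,S$.
> 2. Compute $\bar g^t=\mathbb E_{v\sim\mathcal N(0,I)}\big[v\operatorname{sgn}\big(\sum_m\operatorname{sgn}\langle v,\operatorname{dir}(g_m^t)\rangle\big)\big]$.
> 3. Set $\theta^{t+1}=\theta^t+\gamma\bar g^t$.
>
> Output one of $\theta^0,\dots,\theta^{T-1}$ uniformly at random.

The integral in Step 2 needs no further data or communication.

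## V. Complexity Analysis of Direction-Only Aggregation

**Assumption 1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2 (Unbiased noise).** *For a given $p\in[2,\infty]$ and every $\theta$, a sample $X\sim P_\theta$ has mean $\nabla f(\theta)$, and $\|X-\nabla f(\theta)\|$ has $L^p$ norm at most $\sigma$.*

For $p=2$, these are Assumptions 1 and 2 of [1] with $\sigma_L^2=\sigma^2/B$ and $\sigma_G=0$. The analysis of BR-DRAG in [1] also assumes that the realized benign updates have norms comparable to $\|r^t\|$ and are aligned with $r^t$ on average. We do not impose these conditions on the trajectory, and our hard instances violate them.

An algorithm *succeeds* if it outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance, in every dimension. The critical batch size is
$$B_*=(\sigma/\epsilon)^{p/(p-1)}.$$

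### A. Any Number of Local Steps

**Theorem 1.** *Let $L\Delta/\epsilon^2\ge C$ and $\Lambda=\log(L\Delta/\epsilon^2)$. Suppose that $UB\le cB_*/\Lambda^9$, and fix any $\eta>0$. There is a random instance of dimension $O(\Lambda^2)$, satisfying Assumptions 1 and 2, with the following properties.*

- *At every model, the direction of a nonzero upload is exactly uniform on the sphere.*
- *Let a direction-only PS use any numbers of workers and rounds, and at most*
$$n\le c\,\frac{L\Delta}{\epsilon^2}\cdot\frac{B_*}{\Lambda^{16}}\tag{5}$$
*root samples at adaptively chosen points. Its output is $\epsilon$-stationary with probability at most $1/2$.*

*Proof.* See Appendix B.

For $p=2$, the right side of (5) is $cL\Delta\sigma^2/(\epsilon^4\Lambda^{16})$. SGD on the root samples alone needs $O(L\Delta\sigma^2/\epsilon^4)$ in this regime [3], so the bound is tight up to the logarithmic factor.

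To express this as a rate, fix $L,\Delta,\sigma,U,B$ and allow $UB$ root samples per round, as BR-DRAG does. Solving (5) for $\epsilon$ shows that, for all large $T$, the worst-case output $\hat\theta$ satisfies
$$\mathbb E\|\nabla f(\hat\theta)\|^2\ge\frac{c\,\sigma}{\log^8T}\sqrt{\frac{L\Delta}{UBT}}$$
for every $S$ and $\eta$.

### B. One Local Step

**Theorem 2.** *Let $L\Delta/\epsilon^2\ge C$. Under Assumptions 1 and 2, every successful direction-only algorithm in the single-step protocol satisfies*
$$BT\ge c\,\frac{L\Delta}{\epsilon^2}\Big(B+B_*+\frac{\sigma^2}{S\epsilon^2}\Big).\tag{6}$$

*Proof.* See Appendix C.

The term $B_*$ is the cost of discarding norms. The other two terms are the usual optimization and sampling costs.

**Theorem 3.** *Let Assumptions 1 and 2 hold. In each round, let at most $wS$ workers be Byzantine, where $w\le1/8$ and their identities are fixed before that round's samples are drawn. Algorithm 1 with $\gamma=\epsilon/(9L)$ succeeds if*
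$$T\ge\frac{162L\Delta}{\epsilon^2},\qquad B\ge C\Big(B_*+\Big(w^2+\frac1S\Big)\frac{\sigma^2}{\epsilon^2}\Big).\tag{7}$$

*Proof.* See Appendix D.

**Corollary 1.** *Consider direction-only algorithms in the single-step protocol, with honest workers and Assumptions 1 and 2.*

*(a) For $p=2$ and all $S,B,T\ge1$, the minimax value of $\mathbb E\|\nabla f(\hat\theta)\|^2$ is*
$$\Theta\Big(\min\Big\{L\Delta,\ \frac{L\Delta}T+\sigma\sqrt{\frac{L\Delta}{BT}}\Big\}\Big).$$

*(b) For $p\in[2,\infty]$ and $L\Delta/\epsilon^2\ge C$, the smallest load of a successful algorithm is*
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+B_*+\frac{\sigma^2}{S\epsilon^2}\Big)\Big).$$

*Proof.* For the lower bound in (a), take $\epsilon^2$ to be a small multiple of the stated value, so that (6) fails. For the upper bound, run SGD on the root samples [3], or output $0$, where $\|\nabla f(0)\|^2\le2L\Delta$. Part (b) combines (6) with (7) at $w=0$. ∎

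Define the speedup as the optimal load for one worker divided by that for $S$ workers. For $\epsilon\le\sigma$, part (b) gives the following orders.

| Noise assumption | Optimal direction-only speedup |
|---|---|
| Bounded variance | $1$ |
| Bounded $p$-th moment | $\min\{S,(\sigma/\epsilon)^{(p-2)/(p-1)}\}$ |
| Bounded almost surely | $\min\{S,\sigma/\epsilon\}$ |

Averaging the unnormalized updates achieves $\min\{S,\sigma^2/\epsilon^2\}$ in every row [3].

For $p=2$ and $U=1$, Theorems 1 and 3 also give a threshold in the batch size. Above $C\sigma^2/\epsilon^2$, no root samples are needed. A polylogarithmic factor below it, the PS needs nearly as many as it would with no workers.

## VI. Conclusion and Future Work

Under smoothness and bounded variance, a PS that discards the norms of stateless workers' updates cannot obtain linear speedup. This covers every calibration rule of the BR-DRAG type. With one local step, lighter tails restore a limited speedup whose order we determined. Removing the logarithms from Theorem 1 remains open. Our lower bounds also do not cover reused samples, varying batch sizes or local stepsizes, or workers with momentum or error feedback.

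## Appendix A: Proof of Lemma 1

*Step 1: the mean.* Since $\mathbb E\omega_1^2=1/m$ and $\mathbb E\omega_1^4\le3/m^2$, Hölder's inequality gives $\kappa:=\mathbb E|\omega_1|\ge1/\sqrt{3m}$. Define
$$s(\theta,\omega)=\frac{\|\mu(\theta)\|}{q\rho\kappa}\operatorname{sgn}\langle\mu(\theta),\omega\rangle.$$
Then $|s|\le1/4$ by (4), and $q\rho\,\mathbb E[s\omega]=\mu(\theta)$.

Let $\mathcal X$ be the set of Borel functions $a(\theta,\omega)$ with $|a|\le1/12$ and $\mathbb E_\omega a(\theta,\omega)=0$ for all $\theta$. It is complete in the supremum norm. For $a\in\mathcal X$, put
$$h(\theta,\rho R\omega)=(R-2)\,s(\theta,\omega)+(5-2R)\,a(\theta,\omega).\tag{8}$$
Then $|h|\le1/2$, and averaging over $R$ gives
$$\mathbb E[h\mid\omega]=a,\qquad\mathbb E[Rh\mid\omega]=s.$$
Hence (3) is a probability kernel with mean $\mu(\theta)$. Its centered $L^p$ norm is at most $3\rho q^{1/p}+\|\mu(\theta)\|\le\sigma$. So (a) holds for every $a\in\mathcal X$.

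*Step 2: the direction.* Let $I$ be the number of nonzero samples in one run of (1). It is binomial with parameters $UB$ and $q$. Put $\pi_k=\Pr[I=k]$. Since $UBq/(1-q)\le1/19$, we have $\pi_k/\pi_1\le19^{-(k-1)}/k!$, and therefore
$$\sum_{k\ge2}\frac{\pi_k}{\pi_1}\,k\,(3/2)^{k-1}\le e^{3/38}-1<\frac1{12}.\tag{9}$$

Let $Z_1,\dots,Z_I$ be the nonzero samples and $\theta_1,\dots,\theta_I$ the points where they are drawn. Zero samples do not move the worker, so $\theta_1$ is the starting model $\theta$. The upload has direction $-\Omega$, where $\Omega=\operatorname{dir}(\sum_iZ_i)$.

Write $\mathbb E^0_\theta$ for expectation under the run with $h=0$. In that run, given $I=k\ge1$, the sum is spherically symmetric and almost surely nonzero, so $\Omega$ is uniform. The actual run has likelihood ratio
$$\Pi_h=\prod_{i\le I}\big(1+h(\theta_i,Z_i)\big).$$
Thus, in the actual run, the law of $\Omega$ on the sphere has density
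$$\pi_1\big(1+a(\theta,\omega)\big)+\sum_{k\ge2}\pi_k\,\mathbb E^0_\theta[\Pi_h\mid I=k,\Omega=\omega].$$
Here we fix one regular conditional law of the samples given $(I,\Omega)$. It depends on neither $\theta$ nor $h$.

Property (b) therefore holds if $a=\mathcal Ta$, where
$$(\mathcal Ta)(\theta,\omega)=-\sum_{k\ge2}\frac{\pi_k}{\pi_1}\,\mathbb E^0_\theta[\Pi_h-1\mid I=k,\Omega=\omega].$$
Integrating the factors of $\Pi_h$ from last to first gives $\mathbb E^0_\theta[\Pi_h\mid I=k]=1$. Hence $\mathcal Ta$ has mean zero in $\omega$. For $|h|,|h'|\le1/2$, we also have
$$|\Pi_h-\Pi_{h'}|\le(3/2)^{I-1}\sum_{i\le I}|h-h'|(\theta_i,Z_i).\tag{10}$$
Taking $h'=0$ and using (9) gives $\|\mathcal Ta\|_\infty\le1/24$. Likewise, (8)–(10) give $\|\mathcal Ta-\mathcal Ta'\|_\infty\le\frac14\|a-a'\|_\infty$. So $\mathcal T$ has a unique fixed point in $\mathcal X$, which defines $h$.

*Step 3: stability.* Let $D=\sup_\theta\mathbb E|h-h'|(\theta,Z)$. In the run with $h=0$, given $I=k$, the point $\theta_i$, the sample $Z_i$ and the pair $(\mu,\mu')$ are independent. Subtract the two fixed-point equations and average over $\omega$ and the pair. By (9) and (10), $\mathbb E|a-a'|(\theta,\omega)\le D/12$ for every $\theta$. Now (8) gives $D\le\delta/2+D/4$, which proves (c). ∎

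## Appendix B: Proof of Theorem 1

By the Gilbert–Varshamov bound, $\mathbb R^m$ contains at least $e^{m/8}$ unit vectors at pairwise distance at least $1$. We call such a set, multiplied by $r$, a *code of scale $r$*.

*Step 1: the objective.* Fix $J\ge3$, and let $\phi$ be the golden ratio. Form a binary tree whose internal nodes are the strings of length less than $J$ with no two consecutive ones. An internal node $\nu$ has left child $\nu0$ and right child $\nu1$. Children that are not internal are leaves.

The number of strings of length $i$ with no consecutive ones lies in $[\phi^i,\phi^{i+1}]$. So there are $K=\Theta(\phi^J)$ internal nodes, and every node has at most $\phi^{i+1}$ internal descendants $i$ levels below it.

List the leaves and internal nodes from left to right as $e_0,\nu_1,e_1,\dots,\nu_K,e_K$. For $1\le k\le K$:

- (T1) The path to $e_k$ turns right at $\nu_k$.
- (T2) The leaf $e_{k-1}$ is one of $\nu_k0$, $\nu_k01$, $\nu_k011$.

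Write $\theta=(x_0,\dots,x_{J-1})$ with $x_i\in\mathbb R^{d_0}$. Choose $d_0=O(J)$ so that there is a code of scale $3$ with at least $5K^2$ words. Draw distinct words $u_1,\dots,u_K$ uniformly. Put
$$\ell_i=\phi^{J-i},\qquad\ell(k)=\ell_{|\nu_k|},\qquad r_k=\big\|x_{|\nu_k|}/\ell(k)-u_k\big\|.$$
Let $\chi_k=\cos^2(\pi r_k/2)$ if $r_k\le1$, and $\chi_k=0$ otherwise. Then
$$\|\nabla\chi_k\|=\pi\sqrt{\chi_k(1-\chi_k)}\big/\ell(k).\tag{11}$$

Fix a smooth function $\tau$ with $-1\le\tau'\le0$. Let it be constant on $[0,\frac14]$, have slope $-1$ on $[\frac12,9]$, and vanish on $[10,\infty)$. Set $\Gamma=C_1J^2$, where $C_1\ge50$ is a large constant chosen in Step 3. Until then, the constants $C$ do not depend on $C_1$. Define $\Psi_{e_K}=0$ and
$$\Psi_{e_k}=\Gamma\sum_{j>k}\ell(j)-\ell(k+1)\,\tau(r_{k+1})\quad(k<K),\qquad\Psi_{\nu_k}=(1-\chi_k)\Psi_{\nu_k0}+\chi_k\Psi_{\nu_k1}.$$
The unscaled objective is
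$$F=\Psi_\emptyset+\sum_i\ell_i\,\zeta(\|x_i\|/\ell_i),\qquad\zeta(r)=\int_0^r\min\{(t-5)_+,1\}\,dt.$$

Consider a random descent that turns right at $\nu_k$ with probability $\chi_k$. Let $\alpha(\nu)$ be the probability that it visits $\nu$. With $D_k=\Psi_{\nu_k0}-\Psi_{\nu_k1}$,
$$\nabla\Psi_\emptyset=\sum_k\alpha(e_k)\nabla\Psi_{e_k}-\sum_k\alpha(\nu_k)D_k\nabla\chi_k.\tag{12}$$

*Step 2: regularity.* We claim that
$$(\Gamma-10)\,\ell(k)\le D_k\le C\Gamma J\,\ell(k).\tag{13}$$
Since $0\le\tau\le10$, each leaf to the left of $\nu_k$ exceeds each leaf to its right by at least $(\Gamma-10)\ell(k)$. This gives the lower bound.

For the upper bound, the internal nodes of the subtree at $\nu_k$ have total scale $\sum\ell(j)\le\phi J\ell(k)$. By (T2), the $\tau$ term of its last leaf is at most $10\phi^2\ell(k)$. These two quantities control the range of its leaf values.

The weights $\alpha$ at each depth sum to at most one. By (11) and (13), each block of the second sum in (12) has norm at most $C\Gamma J$. The first sum has norm at most one. The same argument applies to each subtree, so all $\|\nabla\Psi_\nu\|$ and $\|\nabla F\|$ are at most $C\Gamma J^{3/2}$.

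All these gradients are locally Lipschitz. Almost everywhere, $\nabla^2\Psi_{\nu_k}$ is a convex combination of its children's Hessians minus
$$D_k\nabla^2\chi_k+\nabla\chi_k\nabla D_k^\top+\nabla D_k\nabla\chi_k^\top.$$
This matrix has norm at most $C\Gamma J^{3/2}/\ell(k)$. The leaves and the $\zeta$ term have bounded Hessians, and $\sum_i1/\ell_i\le C$. Hence $F$ is $C\Gamma J^{3/2}$-smooth. Finally, $F\ge0$ and $F(0)\le C\Gamma JK$.

*Step 3: if $\|\nabla F(\theta)\|\le1/4$, then $r_K<1$.* Suppose that $\|x_i\|\ge6\ell_i$ for some $i$. In the outward radial direction of that block, the $\zeta$ term has derivative one, the leaves have nonnegative derivatives, and the $\chi_k$ have derivative zero. This contradicts the gradient bound. Hence every $r_k$ is at most $9$.

Descend from the root, always taking the likelier child. Suppose that we are at $\nu_k$, with $\alpha(\nu_k)\ge1/2$ and $0<\chi_k<1$. In this block, the other $\chi_j$ and the $\zeta$ term vanish near $\theta$. Then (11)–(13) give
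$$\tfrac14\ge\tfrac\pi2(\Gamma-10)\sqrt{\chi_k(1-\chi_k)}-1,$$
so $\min\{\chi_k,1-\chi_k\}\le2/\Gamma^2$. By induction, the descent ends at a leaf $e_k$ with $\alpha(e_k)\ge1-\xi$, where $\xi=2J/\Gamma^2$.

Suppose that $k<K$. By (T2), the descent turned left at $\nu_{k+1}$, so $r_{k+1}\in[\frac12,9]$. Differentiate $F$ in the unit direction along which $r_{k+1}$ increases fastest.

- The leaf $e_k$ contributes at least $1-\xi$, and the other leaves at least $-\xi$.
- The node $\nu_{k+1}$ and the $\zeta$ term contribute nonnegatively.
- The other nodes of that depth have total weight at most $\xi$, so they contribute at least $-C\Gamma J\xi$.

The sum is at least $1-2\xi-CJ^2/\Gamma$, which exceeds $1/2$ for large $C_1$. This is a contradiction, so $k=K$. By (T1), $\chi_K\ge1/2$, which gives $r_K<1$.

*Step 4: scaling.* Put $f(\theta)=4\epsilon\lambda F(\theta/\lambda)$ with $\lambda=C\epsilon J^{7/2}/L$. Then $f$ is $L$-smooth, with initial gap at most $C\epsilon^2J^{13/2}K/L$. Take the largest $J$ for which this is at most $\Delta$. We obtain
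$$J\le C\Lambda,\qquad K\ge\frac{cL\Delta}{\epsilon^2\Lambda^{13/2}},\qquad d=Jd_0\le C\Lambda^2,\qquad\sqrt d\,\sup\|\nabla f\|\le C\epsilon\Lambda^{9/2}.$$

Set $q=C\Lambda^9/B_*$. Since $1-1/p\ge1/2$, condition (4) holds for $\mu=\nabla f$. The hypothesis on $UB$ gives $q\le1/(20UB)$. Use the kernel of Lemma 1 for the workers and the root.

The workers' directions now have one fixed law, so the PS could generate them itself. Only nonzero root samples carry information. By (5), $qn\le K/4$. Hence $K$ or more of them occur with probability at most $1/4$.

*Step 5: one target per nonzero sample.* Define $F^{[k]}$ by replacing $\chi_j$ with zero for all $j\ge k$. It obeys the same gradient bound as $F$. By (T1), only $e_0,\dots,e_{k-1}$ can have positive weight, so $F^{[k]}$ depends only on $u_1,\dots,u_k$.

The gradients of $F$ and $F^{[k]}$ agree unless $r_j<1$ for some $j\ge k$. At any fixed point, given $u_1,\dots,u_{k-1}$, this event has probability at most $K/(5K^2-K)\le1/(4K)$.

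Consider an ideal experiment in which the $k$-th nonzero root sample comes from the kernel for the scaled $F^{[k]}$. Stop both experiments if a $K$-th nonzero sample occurs. In the ideal experiment, the history before the $k$-th such sample, including its location, is independent of $u_k,\dots,u_K$ given $u_1,\dots,u_{k-1}$.

Apply Lemma 1(c) conditionally on $u_1,\dots,u_{k-1}$. The expected total variation distance between the real and ideal laws of that sample is at most $1/(4K)$. So the two experiments can be coupled to agree except with probability $(K-1)/(4K)$.

The ideal output is independent of $u_K$ given the other words. It therefore has $r_K<1$ with probability at most $1/(4K)$. By Step 3, the real output is $\epsilon$-stationary with probability at most $1/4+1/4$. ∎

## Appendix C: Proof of Theorem 2

*Step 1: the objective.* Write $\theta=(x_1,\dots,x_K)$ with $x_k\in\mathbb R^{d_1}\times\mathbb R^{d_0}$. Draw independent targets $u_k=(a_k,b_k)$ uniformly from $\mathcal A\times\mathcal B$. Here $\mathcal A$ and $\mathcal B$ are codes of scale $5$, with $|\mathcal A|\ge8K(T+1)$ and $|\mathcal B|\ge e^{d_0/8}$.

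Put $r_k=\|x_k-u_k\|$ and $\psi(r)=\int_0^r(1-|t-1|)_+\,dt$. Define
$$F_0=\sum_k\Big[\psi(r_k)+\tfrac12(\|x_k\|-10)_+^2\Big],\qquad A=\|\nabla F_0\|^2=\sum_k\Big[\psi'(r_k)^2+(\|x_k\|-10)_+^2\Big].$$
Let $k(\theta)$ be the first index with $r_k>1$. With $\delta=10^{-3}$, set
$$F=F_0+\delta\,(1-4A)_+^2\,r_{k(\theta)},$$
omitting the last term if there is no such index.

On $\{A<1/2\}$, no $r_k$ equals one, so $k(\theta)$ is locally constant. There $\|\nabla A\|=2\sqrt A$, and $\|\nabla^2A\|\le2$ almost everywhere. The last term of $F$ vanishes outside $\{A\le1/4\}$, and on that set $3/2\le r_{k(\theta)}\le18$. Since $F_0$ is $1$-smooth, $F$ is $C$-smooth. Also $F\ge0$ and $F(0)\le K+1$.

When $k=k(\theta)$ exists, put $e=\nabla r_k$, a unit vector with $\langle e,\nabla F_0\rangle\ge0$. Then
$$\nabla F=\nabla F_0+\delta(1-4A)_+^2\,e-8\delta(1-4A)_+\,r_k\nabla A.\tag{14}$$
The last term has norm at most $0.3\sqrt A$. Hence
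$$\|\nabla F\|\ge0.7\max\{\sqrt A,\ \delta(1-4A)_+^2\}\ge\delta/2.$$
Moreover, $\|\nabla F\|\le1$ on $\{A<1/4\}$.

Put $f(\theta)=(3\epsilon\lambda/\delta)F(\theta/\lambda)$ with $\lambda=C\epsilon/L$. Assumption 1 holds for some $K=\Theta(L\Delta/\epsilon^2)$. Below we use unscaled coordinates. Say that $\theta$ *hits* block $k$ if $r_k\le2$. An $\epsilon$-stationary point must hit every block.

*Step 2: the oracle.* The point $\theta$ and the targets of its hit blocks determine $A$, $k(\theta)$ and $\nabla F_0$, as well as $\nabla A$ when $A<1/4$. If $A\ge1/4$ or $k(\theta)$ does not exist, then $\nabla F=\nabla F_0$, and the oracle returns the exact gradient.

Otherwise, let $k=k(\theta)$. By (14), the gradient lies in the space $V$ spanned by $\nabla F_0$, $\nabla A$ and, within block $k$, by $x_k$, $(a_k,0)$ and $\{0\}\times\mathbb R^{d_0}$. Its dimension is between $d_0$ and $d_0+4$. Use Lemma 1 in $V$ with $U=1$. In that case, the construction at a point depends only on the mean at that point, and does so measurably. The lemma applies whenever
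$$d_0\ge45,\qquad Bq\le1/20,\qquad C_0\,\epsilon\sqrt{d_0}\le\sigma q^{1-1/p},\tag{15}$$
where $C_0\ge1$ is a suitable universal constant.

After each broadcast, tell the PS which blocks were hit, their targets, and $a_{k(\theta)}$. It can then compute $V$ or the exact gradient, and simulate all workers' directions. So we may remove the workers. Treat the output as query $T+1$.

*Step 3: the cost of one block.* Block $k$ *opens* at the first query with $k(\theta)=k$. A hit is *premature* if the block did not open at an earlier query. Otherwise, *phase $k$* consists of the rounds from the opening up to, but excluding, the first hit.

For fixed $k$, consider a reference experiment that treats block $k$ as never hit and sets $h=0$ whenever $k(\theta)=k$. Its queries are independent of $b_k$. Up to and including the opening, they are also independent of $a_k$.

Up to the first hit on block $k$, the real experiment has likelihood ratio at most $(3/2)^j$ against this reference. Here $j$ counts the nonzero samples drawn so far at points with $k(\theta)=k$.

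A query is within distance $2$ of at most one candidate for $u_k$. Since $j=0$ before the opening, a premature hit on block $k$ has probability at most $(T+1)/|\mathcal A|$. Over all blocks, this is at most $1/8$.

Call a completed phase *short* if it has at most $e^{d_0/32}$ rounds and $j\le d_0/16$. The same comparison gives
$$\Pr[\text{phase }k\text{ is short}]\le(3/2)^{d_0/16}e^{d_0/32}/|\mathcal B|\le e^{-d_0/16}\le1/16.$$
By Markov's inequality, at least $K/2$ phases are short with probability at most $1/8$.

*Step 4: adding the phases.* Opening block $k+1$ requires hitting block $k$. So a stationary output without premature hits requires $K$ disjoint, nonempty phases.

Let $n$ be the number of samples the PS sees in full. Suppose that $T\le Ke^{d_0/32}/4$ and $n\le Kd_0/(512q)$. Except with probability $1/8$, the noisy kernels produce at most $Kd_0/64$ nonzero samples. Then at most $K/4$ phases exceed the round limit, and at most $K/4$ exceed the sample limit. Completing all phases thus requires at least $K/2$ short ones.

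The output is therefore stationary with probability at most $3/8$. Under (15), success requires
$$T>\tfrac14Ke^{d_0/32}\qquad\text{or}\qquad n>\frac{Kd_0}{512q}.\tag{16}$$

*Step 5: the three terms.*

1. With the exact oracle, the bound on premature hits and the disjointness of phases still hold. So $T\ge K$. This gives the first term of (6), and the others whenever they are $O(B)$.

2. If $B_*/B$ exceeds a large constant, take $d_0=\lceil32\log(B_*/B)\rceil$ and $q=C_0^2d_0/B_*$. Then (15) holds. Since $n=BT$, either case of (16) gives $BT\ge cKB_*$.

3. If $\sigma/\epsilon$ exceeds a large constant, reveal all workers' samples, so that $n=(S+1)BT$. Their directions are then redundant, and we may use the kernel built for batch size one. Take $q=1/20$ and $d_0=\lfloor\sigma^2/(20C_0\epsilon)^2\rfloor$. Either case of (16) gives $BT\ge cK\sigma^2/(S\epsilon^2)$.

The largest of these three bounds yields (6). ∎

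## Appendix D: Proof of Theorem 3

We use the following Berry–Esseen inequality [20]. Let $Y_i$ be independent and centered with $\sum_i\mathbb EY_i^2=1$. Then the distribution function of $\sum_iY_i$ differs from the standard normal one, $\Phi$, by at most $C\sum_i\mathbb E\min\{Y_i^2,|Y_i|^3\}$.

*Step 1: one honest vote.* Fix a round in which $\mu=\nabla f(\theta^t)$ has norm at least $\epsilon/27$. Let $\xi=X-\mu$ be the noise of one sample, and put
$$M=\sigma B^{1/p},\qquad W^2=B\,\mathbb E\|\xi\|^2\le B\sigma^2,\qquad W_v^2=B\,\mathbb E\langle v,\xi\rangle^2.$$
If $W=0$, all honest votes are correct, so assume $W>0$. Assumption 2 gives $B\,\mathbb E[\|\xi\|^2;\|\xi\|>M]\le M^2$.

Call $v$ *good* if $cW\le W_v\le CW$, $|\langle v,\mu\rangle|\ge c\|\mu\|$, and
$$B\,\mathbb E\big[|\langle v,\xi\rangle|^3;\|\xi\|\le M\big]\le CMW^2,\qquad B\,\mathbb E\big[\langle v,\xi\rangle^2;\|\xi\|>M\big]\le CM^2.$$
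For suitable constants, $v\sim\mathcal N(0,I)$ is good with probability at least $0.995$. The upper bounds follow from Markov's inequality. The lower bound on $W_v$ follows from $\mathbb E_ve^{-sW_v^2/W^2}\le(1+2s)^{-1/2}$, and that on $|\langle v,\mu\rangle|$ from the bounded Gaussian density.

Fix a good $v$, and let $Y=\sum_{b\le B}\langle v,\xi_b\rangle$. For $0<\kappa\le1/4$ and either sign, we claim that
$$\Pr[\pm Y>-C(M+\kappa W)]\ge\tfrac12+\kappa.\tag{17}$$
The Berry–Esseen error of $\pm Y/W_v$ is at most $\vartheta=C(M/W+M^2/W^2)$.

If $W/M$ exceeds a large constant, then $\vartheta\le CM/W\le1/20$. Take $x=4(\vartheta+\kappa)\le1.2$. Since $\Phi(x)\ge1/2+x/4$, we get $\Pr[\pm Y>-xW_v]\ge1/2+\kappa$, which is (17). Otherwise $W_v\le CM$, and (17) follows from $\Pr[|Y|\ge2W_v]\le1/4$.

*Step 2: the majority.* Call a vote correct if it equals $-\operatorname{sgn}\langle v,\mu\rangle$. For $S\ge576$, take $\kappa=w+3/\sqrt S\le1/4$. By (7), $B|\langle v,\mu\rangle|\ge C(M+\kappa W)$ for good $v$. So the honest votes are independent, and each is correct with probability at least $1/2+\kappa$.

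Their expected margin exceeds $wS$ by at least $5\sqrt S$. By Hoeffding's inequality, their margin exceeds $wS$ with probability at least $0.995$. The majority is then correct whatever the attackers send.

For $S<576$, (7) gives $B\ge C\sigma^2/\epsilon^2$. Chebyshev's inequality and a union bound then make all honest votes correct with probability at least $0.995$.

In both cases, the majority is wrong with probability at most $0.01$ over $v$ and the samples.

*Step 3: descent.* Put $\hat\mu=\operatorname{dir}(\mu)$. By the Cauchy–Schwarz inequality, $\|\bar g^t\|\le1$ and
$$-\mathbb E\langle\bar g^t,\hat\mu\rangle\ge\sqrt{2/\pi}-2\sqrt{0.01}\ge\tfrac12.$$
Including the rounds with $\|\mu\|<\epsilon/27$, we always have $-\mathbb E\langle\bar g^t,\mu\rangle\ge\|\mu\|/2-\epsilon/18$, conditionally on the past. Summing the smoothness inequality gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|\le\frac{2\Delta}{\gamma T}+\frac\epsilon9+L\gamma\le\frac\epsilon3.$$
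Markov's inequality completes the proof. ∎
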